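\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bY}{\bar{Y}}

\begin{document}

\title{Common Key Agreement with Rate-Limited Conferencing in State-Dependent Multiple Access Channels: New Bounds and the Capacity of Three Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters know the state of a finite memoryless multiple access channel non-causally and are joined by a conferencing link of rate $R_C$. They must share a key with a receiver and hide it from an eavesdropper. Their inputs are deterministic functions of the state and the conference message. We prove a lower bound on the common key capacity that strictly improves the bound of Bahrami, Bereyhi, Mirmohseni and Aref and, for large $R_C$, recovers the single-transmitter key rate of Bunin et al. We then determine the capacity for every $R_C\ge0$ in three classes: all channels whose receiver knows the state, all deterministic channels, and state-independent channels with a more capable receiver that has a noisy view of the state. The first result unifies the key capacity of Han and Sasaki (unlimited randomness) and the secrecy--randomness trade-off of Watanabe and Oohama (no state). For every channel whose inputs affect the receiver, we give an explicit conferencing rate that attains the capacity of full cooperation. One of the examples proves a conjecture of Han and Sasaki.
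\end{abstract}

\section{Introduction}
Perfectly secret communication consumes a key with as much entropy as the message \cite{shannon}. Ahlswede and Csisz\'ar \cite{ac} and Maurer \cite{maurer} showed how to distill such keys from correlated observations. Khisti et al.\ replaced public discussion by a wiretap channel, aided by correlated sources \cite{kdw1} or by non-causal Channel State Information (CSI) at the transmitter \cite{kdw2}. For the latter model, the best published lower bound we know is that of Bunin et al.\ \cite{bunin}, which builds on the superposition code of Goldfeld et al.\ \cite{gcp}. Han and Sasaki \cite{hs} proved it tight when the receiver also knows the state. They conjectured that their formula can exceed the one given for this case in \cite{kdw2}. All these works have one transmitter, which randomizes for free.

With two transmitters, joint randomization has a cost. In the conferencing model of Willems \cite{willems}, it must be paid for on a link of limited rate. Wiese and Boche \cite{wb} obtained achievable secrecy rates in this way for channels without state. For one transmitter and no state, Watanabe and Oohama \cite{wo} found the optimal trade-off between randomness and secrecy; see also Bloch and Kliewer \cite{bk}. Bahrami et al.\ \cite{bbma} introduced key agreement over the State-Dependent Multiple Access Channel (SD-MAC) with conferencing and an eavesdropper. Their main theorem is a lower bound on the common key capacity. It requires $R_C\ge H(U,V|S)$, the rate needed to describe the codewords $U^n,V^n$ to a transmitter that knows the state $S^n$. Their upper bound does not depend on $R_C$.

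\subsection*{Main Contributions and Organization}
We study how the common key capacity depends on $R_C$. As in the scheme of \cite{bbma}, the inputs are deterministic functions of the state and the conference message. The transmitters thus share at most $R_C+H(S)$ random bits per channel use. We show that these bits need to pay only for the key and for what the eavesdropper learns about the inputs and the state.

\begin{itemize}
\item Theorem~\ref{th:low} is a lower bound for all channels and all $R_C\ge0$. It contains the bound of \cite{bbma} and, for large $R_C$, the key rate of \cite{bunin}. It uses a third code layer, which the receiver does not decode and which reduces the randomness needed. Removing this layer can strictly lower the bound.
\item Theorem~\ref{th:up} is an upper bound that depends on $R_C$. The two bounds meet for every $R_C$ when the receiver knows the state, with no ordering between the receiver and the eavesdropper. They also meet for deterministic channels. A separate converse settles a third class, with noisy CSI at the receiver.
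\item Theorem~\ref{th:cost} applies whenever the inputs affect the receiver. It gives a multi-letter criterion for the key rates of full cooperation that survive at a given $R_C$, and a single-letter threshold above which all of them do.
\end{itemize}

We do not obtain a single-letter capacity for all channels, and for unlimited $R_C$ our lower bound equals that of \cite{bunin}. The private key round of \cite{bbma} is not treated.

Section~II defines the problem and Section~III states the results. Section~IV contains the examples and Section~V the proofs.

\section{Problem Definition}
All alphabets are finite and logarithms are to base 2. We write $[x]^+=\max\{x,0\}$, $H_b$ for the binary entropy function, and $\|\cdot\|$ for the $\ell_1$ norm. A constant random variable is denoted by $\emptyset$. Integer rounding of $2^{nR}$ is suppressed.

The state $S^n$ is i.i.d.\ with pmf $p(s)>0$, and both transmitters know it in advance. The channel $p(y,z|x_1,x_2,s)$ is memoryless. The eavesdropper observes $Z^n$. The receiver observes $Y^n$ and the output $T^n$ of a separate memoryless channel $p(t|s)$. We abbreviate
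\[
X=(X_1,X_2),\qquad \bY=(Y,T).
\]
The channel is \emph{nontrivial} if $p(y|x,s)$ depends on $x$ for some $s$.

In a code of length $n$, the first transmitter draws $M\in[1:2^{nR_C}]$ according to some $p(m|s^n)$ and sends it over the private conferencing link. The key $K\in\mathcal K$ and the inputs $X_1^n,X_2^n$ are functions of $(M,S^n)$. The receiver's estimate $\hat K$ is a function of $\bY^n$. This is the encoder structure used in the proof in \cite{bbma}. That paper gives the transmitters two keys that agree with high probability. Replacing both by the key of the second transmitter loses nothing.

\begin{definition}\label{def:ach}
A rate $R_0\ge0$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
\begin{align*}
&\Pr\{\hat K\ne K\}<\epsilon, && I(K;Z^n)<n\epsilon,\\
&\log|\mathcal K|<H(K)+n\epsilon, && H(K)>n(R_0-\epsilon).
\end{align*}
\end{definition}

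\begin{definition}
The common key capacity $C(R_C)$ is the largest achievable rate. We write $C(\infty)$ when the size of $M$ is unrestricted.
\end{definition}

Thus $C(\infty)$ is the key capacity of one stochastic encoder that controls both inputs.

\section{Main Results}

\subsection{Lower and Upper Bounds}
For a distribution $p(s)p(t|s)p(u,v,w,x|s)p(y,z|x,s)$, define
\[
B=I(V;\bY|U)-[I(U;S)-I(U;\bY)]^+,\qquad
\Delta=[I(V;W,S|U)-B]^+ .
\]

\begin{theorem}[Common Key Lower Bound]\label{th:low}
A rate $R_0\ge0$ is achievable if
\begin{align}
R_0&\le B-I(V;W,Z|U),\label{eq:l1}\\
R_0&\le R_C+H(S|U,W)-I(X,S;Z|U,W)-\Delta\label{eq:l2}
\end{align}
for some $p(u,v,w,x|s)$ that satisfies
\begin{equation}
I(U,V;S)\le I(U,V;\bY).\label{eq:l3}
\end{equation}
If \eqref{eq:l1} and \eqref{eq:l2} are strict, the codes can be chosen with $|\mathcal K|=2^{nR_0}$ and
\begin{equation}
\|P_{KZ^n}-\pi_{\mathcal K}P_{Z^n}\|\to0,\label{eq:strong}
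\end{equation}
where $\pi_{\mathcal K}$ is the uniform pmf on $\mathcal K$.
\end{theorem}

\begin{IEEEproof}[Outline of the Proof]
We first build a stochastic encoder. The layers $V^n$ and $W^n$ are superposed on $U^n$, as in Marton's code \cite{marton}. The receiver decodes $(U^n,V^n)$ and hashes it to obtain the key. The layer $W^n$ shrinks the set of likely sequences $Z^n$. We then replace the encoder by a table with one sample for each $(m,s^n)$. The table needs to reproduce only the error probability and the law of $(K,Z^n)$. Details are in Section~\ref{sec:low}.
\end{IEEEproof}

\emph{Remark 1:} For $W=\emptyset$, conditions \eqref{eq:l1} and \eqref{eq:l3} are the key rate bound of \cite[Theorem~1]{bunin}, and \eqref{eq:l2} is inactive for large $R_C$.

\emph{Remark 2:} The proof of \cite[Theorem~1]{bbma} gives the rate $I(V;\bY|U)-I(V;Z|U)$, with $X$ a function of $(U,V,S)$, under the constraints
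\begin{equation}
I(U;S)\le I(U;Y|T),\qquad I(V;S|U)\le I(V;\bY|U),\qquad R_C\ge H(U,V|S).\label{eq:old}
\end{equation}
The statement there prints the first two inequalities reversed. We compare with \eqref{eq:old}, since the printed form with $V=S$ and $U=Y=Z=\emptyset$ would give the rate $I(S;T)$ without communication, contrary to \cite{gk}. Under \eqref{eq:old} and with $W=\emptyset$, condition \eqref{eq:l3} holds, $B=I(V;\bY|U)$ and $\Delta=0$. The right side of \eqref{eq:l2} is then at least
\[
H(V,S|U,Z)\ge H(V|U,Z)\ge B-I(V;Z|U).
\]
Hence Theorem~\ref{th:low} contains the earlier bound. Section~\ref{sec:bin} shows that the inclusion can be strict.

\emph{Remark 3:} If the transmitters may also randomize privately, Theorem~\ref{th:low} can be applied to the channel preceded by their private random maps. We make no converse claim for that larger model.

For the upper bound, define
\begin{align*}
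R_a&=H(S|U,Z)+I(V;Y|U,S)-I(V;Z|U,S),\\
R_b&=H(S|U,Z)+R_C-I(X;Z|U,S).
\end{align*}

\begin{theorem}[Common Key Upper Bound]\label{th:up}
For every SD-MAC and every $R_C\ge0$,
\[
C(R_C)\le\max_{p(u,v,x|s)}\min\{I(X,S;\bY|Z),\,R_a,\,R_b\}.
\]
It suffices to take $|\mathcal U|\le|\mathcal X||\mathcal S|+1$ and $|\mathcal V|\le|\mathcal X|$.
\end{theorem}

\begin{IEEEproof}[Outline of the Proof]
The converse of \cite{hs} obtains $R_a$ with $U_i=(S_{i+1}^n,Y_{i+1}^n,Z^{i-1})$, up to time reversal. The randomness constraint gives $R_b$ with $U_i=(S_{i+1}^n,Z^{i-1})$. One choice cannot simply replace the other, because a non-causal encoder can make $Y_{i+1}^n$ depend on $S_i$. We instead bound each combination $\lambda R_a+(1-\lambda)R_b$ separately. For this we use an auxiliary receiver, in the spirit of \cite{gn}, that sees each $Y_i$ with probability exactly $\lambda$. Details are in Section~\ref{sec:up}.
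\end{IEEEproof}

\subsection{Capacity Results}
Each of the following formulas holds for every $R_C\ge0$.

\begin{corollary}[State Known at the Receiver]\label{co:csi}
If $T=S$, then for every $p(y,z|x,s)$,
\[
C(R_C)=\max_{p(u,v,x|s)}\Big[H(S|U,Z)+\min\big\{I(V;Y|U,S)-I(V;Z|U,S),\ R_C-I(X;Z|U,S)\big\}\Big].
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:low} with $W=\emptyset$ and with $(V,S)$ in place of $V$. Then \eqref{eq:l3} holds, $B=H(S|U)+I(V;Y|U,S)$ and $\Delta=0$. The right sides of \eqref{eq:l1} and \eqref{eq:l2} equal $R_a$ and $R_b$. Theorem~\ref{th:up} is the converse.
\end{IEEEproof}

For large $R_C$ this is \cite[Corollary~2]{hs}. For constant $S$ it is the trade-off of \cite[Corollary~9]{wo}, with $R_C$ equal to the sum of the secret rate and the dummy randomness rate.

\begin{corollary}[Deterministic Channels]\label{co:det}
If $Y$ and $Z$ are functions of $(X,S)$ and $T$ is a function of $S$, possibly constant, then
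\[
C(R_C)=\max_{p(x|s)}\min\{H(Y,T|Z),\ R_C+H(S|Z)\}.
\]
\end{corollary}
\begin{IEEEproof}
Take $(U,V,W)=(\emptyset,\bY,Z)$ in Theorem~\ref{th:low}. Then \eqref{eq:l3} holds, $B=H(\bY)$ and $\Delta=0$, which gives the stated rate. The converse follows from Theorem~\ref{th:up} and $R_b\le R_C+H(S|Z)$.
\end{IEEEproof}

\begin{corollary}[Noisy State at the Receiver]\label{co:src}
Suppose that $p(y,z|x,s)=p(y,z|x)$ and that $I(X;Y)\ge I(X;Z)$ for all $p(x)$. Then for every $p(t|s)$,
\begin{align*}
C(R_C)=\max\Big[\min\big\{&I(A;T)+I(X;Y|U),\\
&R_C+H(S)-[I(A;S|T)-I(X;Y|U)]^+\big\}-I(X;Z|U)\Big],
\end{align*}
where the maximum is over $p(a|s)p(u,x)$ with $I(A;S|T)\le I(X;Y)$.
\end{corollary}
\emph{Proof}: See Section~\ref{sec:src}.

This is the sources-and-channels model of \cite{kdw1} with limited randomness. The last theorem compares conferencing with full cooperation without evaluating either capacity.

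\begin{theorem}[Conferencing Cost]\label{th:cost}
Let the channel be nontrivial. A rate $R_0$ is achievable at conferencing rate $R_C$ if and only if, for every $\epsilon>0$ and all large $n$, some code with unrestricted $M$ satisfies Definition~\ref{def:ach} and
\begin{equation}
R_0+\tfrac1n I(X^n,S^n;Z^n)\le R_C+H(S)+\epsilon.\label{eq:cost}
\end{equation}
In particular, $C(R_C)=C(\infty)$ whenever
\begin{equation}
R_C\ge\max_{p(x|s)}I(X,S;\bY,Z)-H(S).\label{eq:sat}
\end{equation}
\end{theorem}
\emph{Proof}: See Section~\ref{sec:cost}.

\section{Examples}

\subsection{Memory with Stuck-at Faults and the Modulo-Additive SD-MAC}\label{sec:bin}
We solve two binary examples taken from \cite{bbma}, giving the eavesdropper in the first a noisy reading of the memory. In both, $T=\emptyset$, $Y=\tilde X\oplus N_1$ and $Z=\tilde X\oplus N_2$. The noise is independent of $(X,S)$, with $N_j\sim\mathrm{Bern}(p_j)$ and $0\le p_1<p_2\le\frac12$.
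\begin{itemize}
\item In the memory, $p_1=0$. A cell is stuck at 0 or at 1 with probability $p/2$ each, and otherwise stores $X_1\oplus X_2$. Its content is $\tilde X$, and $H(S)=H_b(p)+p$.
\item In the modulo-additive channel, $S$ is binary and $\tilde X=X_1\oplus X_2\oplus S$.
\end{itemize}
Let $g_j(\alpha)=H_b(\alpha*p_j)-H_b(p_j)$, where $a*b=a(1-b)+(1-a)b$. In both cases
\begin{equation}
C(R_C)=g_1(\alpha)-g_2(\alpha),\label{eq:bin}
\end{equation}
where $\alpha\in[0,\frac12]$ solves $g_1(\alpha)=\min\{1-H_b(p_1),\,R_C+H(S)\}$.

\begin{IEEEproof}
Use Theorem~\ref{th:low} with $U=W=\emptyset$ and $V=\tilde X\sim\mathrm{Bern}(\alpha)$. In the additive channel, take $V$ independent of $S$. In the memory, $H_b(\alpha)\ge\min\{1,H(S)\}\ge H_b(p/2)$. So $\alpha\ge p/2$, this law of $\tilde X$ is attainable, and $V=Y$. In both cases \eqref{eq:l3} holds and $\Delta=0$. The two bounds are $g_1(\alpha)-g_2(\alpha)$ and $R_C+H(S)-g_2(\alpha)$, and the first is the smaller.

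For the converse we may take $Z$ to be $Y$ passed through a binary symmetric channel, since the capacity depends only on the marginal channels. We have
\[
0\le H(Y^n)-nH_b(p_1)=I(M,S^n;Y^n)\le ng_1(\alpha).
\]
Thus $H(Y^n)=nH_b(\beta*p_1)$ for some $\beta\in[0,\alpha]$. Mrs.\ Gerber's lemma \cite{ek} gives $H(Z^n)\ge nH_b(\beta*p_2)$, and so
\[
I(X^n,S^n;Y^n|Z^n)\le n\big(g_1(\beta)-g_2(\beta)\big).
\]
The function $g_1-g_2=I(\tilde X;Y|Z)$ is concave, symmetric about $\frac12$, analytic on $(0,1)$ and nonconstant. It is therefore strictly increasing on $[0,\frac12]$. Inequalities \eqref{eq:fano} and \eqref{eq:c1} below finish the proof.
\end{IEEEproof}

With this degraded coupling, \eqref{eq:bin} shows that the threshold \eqref{eq:sat} is exact for both channels.

Now let $R_C=0$ and $p_1>0$ in the additive channel. The constraints \eqref{eq:old} force $H(V|U,Y)=0$. Both values of $Y$ are possible given any $(u,v)$, so $V$ is a function of $U$ and the bound of \cite{bbma} is zero. In contrast, \eqref{eq:bin} is positive if $H(S)>0$. It equals $C(\infty)=H_b(p_2)-H_b(p_1)$ if $H(S)\ge1-H_b(p_1)$.

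\subsection{A Channel That Needs the Undecoded Layer}
Let $S$ be uniform on $\{0,1,2\}$, $X_1\in\{1,2\}$, $X_2\in\{0,1\}$, $T=\emptyset$, and
\[
Y=X_2,\qquad Z=S+X_1\bmod 3.
\]
Corollary~\ref{co:det} with independent uniform inputs gives $C(0)=1$. With $W=\emptyset$ and $R_C=0$, Theorem~\ref{th:low} gives at most $7/8$.

\begin{IEEEproof}
Let $e_u=\min_s p(s|u)\le\frac13$, and let $e$ be its mean. Then $H(S|U=u)\le H_b(e_u)+1-e_u$. Since $Z\ne S$, every $p(z|u)$ is at most $1-e_u$, so $H(Z|U=u)\ge H_b(e_u)$. Hence \eqref{eq:l2} gives
\[
R_0\le H(S|U)-H(Z|U)\le1-e.
\]
By concavity of $H_b$, \eqref{eq:l1} gives
\[
R_0\le I(U,V;Y)-I(U;S)\le2-\log3+H_b(e)-e.
\]
If $e\ge\frac18$, the first bound is at most $\frac78$. If $e<\frac18$, the second is below its value at $\frac18$, which is less than $0.84$.
\end{IEEEproof}

\subsection{A Conjecture of Han and Sasaki}
For $T=S$ and one transmitter, the formula of \cite[Theorem~3]{kdw2} is the maximum of $R_a$ with $U=\emptyset$. Han and Sasaki \cite[eq.~(35)]{hs} conjectured that a nonconstant $U$ can do strictly better. The following channel proves this.

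Let $T=S\sim\mathrm{Bern}(\frac23)$ and $X\in\{0,1,2\}$, with the second transmitter silent. If $S=1$ and $X\ne2$, then $(Y,Z)=(X,0)$. Otherwise $Z=1$ and $Y$ is a fresh fair bit. Then $C(R_C)=1$ for $R_C\ge\frac13$, while the maximum of $R_a$ with $U=\emptyset$ is less than 1.

\begin{IEEEproof}
We have
\[
I(X,S;\bY|Z)=\Pr\{Z=0\}H(X|Z=0)+\Pr\{Z=1\}H(S|Z=1)\le1,
\]
with equality exactly when $p(x|S=1)=(\frac14,\frac14,\frac12)$. For this input, $U=Z$ and $V=X$ give $R_a=1$ and $R_b=\frac23+R_C$. Corollary~\ref{co:csi} and Theorem~\ref{th:up} prove the first claim.

For $U=\emptyset$, the chain rule gives
\[
R_a=I(X,S;\bY|Z)-I(X;Y|V,S,Z)-I(V;Z|S,Y).
\]
So $R_a=1$ requires the above input, and both subtracted terms must vanish. Condition on $S=1$ and choose $v$ with $\Pr\{V=v,X=2\}>0$. Then $\Pr\{V=v\,|\,Y=y,Z=1\}>0$ for $y=0,1$. If $I(V;Z|S,Y)=0$, the same holds with $Z=0$. This means $\Pr\{V=v,X=y\}>0$ for $y=0,1$, so $I(X;Y|V,S,Z)>0$. Thus $R_a<1$ always. The maximum is attained, because $|\mathcal V|\le3$ suffices.
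\end{IEEEproof}

\section{Proofs}
We use three lemmas. The first consists of the random binning theorem of Yassaee, Aref and Gohari and the Slepian--Wolf theorem.

\begin{lemma}[{\cite[Theorem~1 and Lemma~1]{yag}}]\label{le:bin}
Let $(A_1^n,\dots,A_l^n,O^n)$ be i.i.d. Let $F_j$ be a uniform random bin index of $A_j^n$ of rate $r_j$, the binnings being independent.
\begin{itemize}
\item[(a)] If $\sum_{j\in\mathcal J}r_j<H(A_{\mathcal J}|O)$ for all nonempty $\mathcal J$, then the expected $\ell_1$ distance between $P_{F_1\cdots F_lO^n}$ and the product of the uniform pmf with $P_{O^n}$ tends to zero.
\item[(b)] If $\sum_{j\in\mathcal J}r_j>H(A_{\mathcal J}|A_{\mathcal J^c},O)$ for all nonempty $\mathcal J$, then all $A_j^n$ can be recovered from $(F_1,\dots,F_l,O^n)$ with vanishing expected error probability.
\end{itemize}
\end{lemma}

The second is a version of soft covering with a nonuniform source; compare Cuff \cite[Section~VII]{cuff}.

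\begin{lemma}\label{le:tab}
Fix a stochastic encoder $P(k,x^n|s^n)$, a pmf $q(k,z^n)$, an integer $N\ge1$ and $\gamma>0$. For every $m\in[1:N]$ and every $s^n$, draw $(k(m,s^n),x^n(m,s^n))$ independently from $P(\cdot|s^n)$. Let $\hat P$ be the law induced by this table when $M$ is uniform and independent of $S^n$. Then
\[
\mathbb E\|\hat P_{KZ^n}-P_{KZ^n}\|\le2P\big\{p(S^n)p(Z^n|X^n,S^n)>\gamma Nq(K,Z^n)\big\}+\sqrt\gamma .
\]
\end{lemma}
\begin{IEEEproof}
For fixed $(k,z^n)$, the value $\hat P(k,z^n)$ has mean $P(k,z^n)$. It is the sum over $(m,s^n)$ of the independent variables
\[
\xi=N^{-1}p(s^n)\,\mathbf 1\{k(m,s^n)=k\}\,p(z^n|x^n(m,s^n),s^n).
\]
Write $\xi=\xi'+\xi''$, where $\xi'=\xi\,\mathbf 1\{\xi\le\gamma q(k,z^n)\}$. The sum of $\mathbb E\xi''$ over $(m,s^n,k,z^n)$ is the probability in the statement. So the parts $\xi''$ contribute at most twice that probability. The sum of the $\xi'$ over $(m,s^n)$ has variance at most $\gamma q(k,z^n)P(k,z^n)$. These parts therefore contribute at most $\sum_{k,z^n}\sqrt{\gamma q(k,z^n)P(k,z^n)}\le\sqrt\gamma$.
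\end{IEEEproof}

The third is a form of the Csisz\'ar sum identity \cite{ek}.

\begin{lemma}\label{le:sum}
For any $(L,A^n,O^n)$,
\[
H(A^n|L)-H(O^n|L)=\sum_{i=1}^n\big[H(A_i|L,A_{i+1}^n,O^{i-1})-H(O_i|L,A_{i+1}^n,O^{i-1})\big].
\]
\end{lemma}
\begin{IEEEproof}
The $i$th term is $H(O^{i-1},A_i^n|L)-H(O^i,A_{i+1}^n|L)$, so the sum telescopes.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:low}}\label{sec:low}
The set of achievable rates is closed and contains 0. We may therefore assume that $R_0>0$ and that \eqref{eq:l1} and \eqref{eq:l2} are strict. We first treat nontrivial channels.

\emph{Preparation}: Choose $s_0,x,x'$ with $p(y|x,s_0)\ne p(y|x',s_0)$ for some $y$. Let a fair bit $V^*$, independent of $S$, select $x$ or $x'$ in state $s_0$, and send a fixed input in the other states. Then
\begin{equation}
c=I(V^*;\bY)>0,\qquad I(V^*;S)=0.\label{eq:vstar}
\end{equation}
Use this distribution with a small probability, and include the time-sharing variable in $U$. This makes \eqref{eq:l3} strict, while \eqref{eq:l1} and \eqref{eq:l2} stay strict by continuity. Next append an independent fair bit to $U$ and another to $W$. No term of \eqref{eq:l1}--\eqref{eq:l3} changes.

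\emph{Codebook Generation}: Let all sequences be i.i.d.\ according to the chosen distribution. Put $\rho=\min\{H(U|S),H(U|\bY)\}\ge1$. The definitions of $B$ and $\Delta$ give
\begin{align}
H(V|U)-B&=H(U,V|\bY)-\rho\ \ge\ H(V|U,\bY),\label{eq:id1}\\
H(U,W|S)-\Delta-\rho&=\min\{H(U,W|S)-\rho,\ H(U,V,W|S)-H(U,V|\bY)\}.\label{eq:id2}
\end{align}
The minimum is at least 1, by \eqref{eq:l3} and the bit appended to $W$. For small $\delta>0$, define four independent random binnings:
\begin{align*}
&F_0\text{ of }U^n, && r_0=\rho-\delta,\\
&F_1\text{ of }(U^n,V^n), && r_1=H(V|U)-B+2\delta,\\
&F_2\text{ of }(U^n,W^n), && r_2=H(U,W|S)-\Delta-\rho-2\delta,\\
&K\text{ of }(U^n,V^n), && \text{rate }R_0.
\end{align*}
All four rates are positive. Let $F=(F_0,F_1,F_2)$. By \eqref{eq:id1}, \eqref{eq:id2} and the strict form of \eqref{eq:l3},
\begin{align*}
&r_0<H(U|S), && r_0+r_1=H(U,V|\bY)+\delta<H(U,V|S),\\
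&r_0+r_2<H(U,W|S), && r_0+r_1+r_2<H(U,V,W|S).
\end{align*}
These imply all the conditions of Lemma~\ref{le:bin}(a) with $O=S$. So $F$ is asymptotically uniform and independent of $S^n$.

\emph{Decoding}: We have $r_0>0$, $r_1>H(V|U,\bY)$ and $r_0+r_1>H(U,V|\bY)$. By Lemma~\ref{le:bin}(b), the pair $(U^n,V^n)$, and hence $K$, can be recovered from $(F,\bY^n)$. Call the estimate $\hat K$.

\emph{Secrecy Analysis}: For small $\delta$, \eqref{eq:l1} gives $r_1+R_0<H(V|U,W,Z)$. By Lemma~\ref{le:bin}(a), the pair $(F_1,K)$ is asymptotically uniform and independent of $(U^n,W^n,Z^n)$. The latter determines $(F_0,F_2)$. We can thus fix binnings whose induced law $P$ satisfies
\begin{equation}
\|P_{FS^n}-\pi_{\mathcal F}P_{S^n}\|\to0,\qquad P\{\hat K\ne K\}\to0,\qquad\|P_{KFZ^n}-\pi_{\mathcal K}P_{FZ^n}\|\to0.\label{eq:three}
\end{equation}

\emph{Randomness Analysis}: Define the event
\[
\mathcal E=\big\{p(S^n)p(Z^n|X^n,S^n)>2^{n(R_C-R_0-\delta)}P(Z^n|F_0,F_2)\big\}.
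\]
We claim that $P(\mathcal E)\to0$. By the first limit in \eqref{eq:three}, $P(F_0,F_2)\le2\cdot2^{-n(r_0+r_2)}$ with probability tending to one. Together with the law of large numbers, this shows that with probability tending to one,
\begin{align*}
P(Z^n|F_0,F_2)&\ge\frac{p(U^n,W^n,Z^n)}{P(F_0,F_2)}\ge\tfrac12\,2^{-n(I(U,W;S)+H(Z|U,W)+\Delta+4\delta)},\\
p(S^n)p(Z^n|X^n,S^n)&\le2^{-n(H(S)+H(Z|X,S)-\delta)}.
\end{align*}
These two bounds exclude $\mathcal E$ for large $n$, provided that $6\delta$ is less than the slack in \eqref{eq:l2}. This proves the claim.

\emph{Encoding}: Consider the law
\[
P'=P(f)\,p(s^n)\,P(k,x^n|f,s^n)\,p(\bar y^n,z^n|x^n,s^n),
\]
with undefined conditional pmfs chosen arbitrarily. On these variables,
\[
\|P-P'\|=\|P_{FS^n}-P_FP_{S^n}\|\to0.
\]
Hence the average over $f\sim P_F$ of
\[
P'\{\hat K\ne K|f\}+P'(\mathcal E|f)+\|P'_{KZ^n|f}-\pi_{\mathcal K}P'_{Z^n|f}\|
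\]
tends to zero. For each $n$, fix an $f$ for which this sum is at most its average. Then $P'(\cdot|f)$ is the law induced on the true state and channel by the stochastic encoder $P(k,x^n|f,s^n)$, and $\hat K$ is a function of $\bY^n$.

Apply Lemma~\ref{le:tab} to this encoder with
\[
N=2^{nR_C},\qquad\gamma=2^{-n\delta},\qquad q(k,z^n)=2^{-nR_0}P(z^n|f_0,f_2).
\]
The expected distance $\|\hat P_{KZ^n}-P'_{KZ^n|f}\|$ is at most $2P'(\mathcal E|f)+2^{-n\delta/2}$. The expected error probability of the table is $P'\{\hat K\ne K|f\}$. So some sequence of tables makes both quantities vanish.

The first transmitter sends a uniform $M$ over the link, and both transmitters read the key and their inputs from the entry $(M,S^n)$. The triangle inequality gives \eqref{eq:strong}. By continuity of entropy, $H(K|Z^n)=nR_0-o(n)$, which implies the last three conditions of Definition~\ref{def:ach}.

\emph{Trivial Channels}: Here $(U,V)\to S\to\bY$ is a Markov chain, so \eqref{eq:l3} forces $I(U,V;S|\bY)=0$. Thus $p(u,v|s)=p(u,v|\bar y)$ whenever $p(s,\bar y)>0$. Let $V_0$ be this common conditional pmf, viewed as a random variable. It is a function of $S$ and also of $\bY$, and $(U,V)\to V_0\to\bY$ is a Markov chain. Therefore
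\[
B-I(V;W,Z|U)\le I(V;V_0|U)-I(V;W,Z|U)\le H(V_0|U,W,Z).
\]
Replace $(U,V,W)$ by $(\emptyset,V_0,(U,W))$. Then $B=H(V_0)$ and $\Delta=0$, and neither bound decreases. Append a fair bit to the new $W$ only, and repeat the proof with $r_0=r_1=0$ and $r_2=H(W|S)-2\delta$. The indices $F_0,F_1$ are now constant, and Lemma~\ref{le:bin}(a) is applied to $F_2$ and to $K$ alone. Part (b) is not needed, because $\bY^n$ determines $V_0^n$. The remaining steps are unchanged.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:up}}\label{sec:up}
Take a code that satisfies Definition~\ref{def:ach}. Fano's inequality and the uniformity condition give $\log|\mathcal K|=O(n)$. Hence
\begin{equation}
H(K|\bY^n)\le n\eta,\qquad H(K|Z^n)\ge n(R_0-2\epsilon),\label{eq:fano}
\end{equation}
where $\eta\to0$ as $n\to\infty$ and $\epsilon\to0$. Put $d=\frac1nH(K|Z^n)-\eta$. Let $Q$ be uniform on $[1:n]$ and independent of everything else, and write $X=X_Q$, $S=S_Q$, and so on.

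\emph{Three Multi-Letter Bounds}: First, since the channel is memoryless,
\begin{equation}
nd\le I(K;\bY^n|Z^n)\le I(X^n,S^n;\bY^n|Z^n)\le nI(X,S;\bY|Z).\label{eq:c1}
\end{equation}
Second, let $L=(K,S^n)$. The Markov chain $T^n\to S^n\to(K,Y^n)$ gives $H(K|S^n,Y^n)\le n\eta$. Therefore $H(L)\le H(S^n,Y^n)-H(Y^n|L)+n\eta$. Since $H(K|Z^n)\le H(L)+H(Z^n|L)-H(Z^n)$, we obtain
\begin{equation}
nd\le H(S^n)+H(Y^n|S^n)-H(Z^n)+H(Z^n|L)-H(Y^n|L).\label{eq:c2}
\end{equation}
Third, $K$ and $X^n$ are functions of $(M,S^n)$, so
\begin{align}
nd\le H(M,S^n|Z^n)&\le nR_C+H(S^n)-I(X^n,S^n;Z^n)\label{eq:c3a}\\
&=nR_C+H(S^n)-H(Z^n)+nH(Z|X,S).\label{eq:c3}
\end{align}

\emph{The Auxiliary Receiver}: Fix $\lambda\in[0,1]$. Let $E^n$ be i.i.d.\ $\mathrm{Bern}(\lambda)$ and independent of everything else. Let $\tilde Y_i$ equal $Y_i$ if $E_i=1$ and an erasure symbol otherwise. Put $G_i=(S_i,\tilde Y_i)$. Then
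\[
H(\tilde Y^n|S^n,E^n)\ge\sum_iH(\tilde Y_i|Y^{i-1},S^n,E^n)=\lambda H(Y^n|S^n).
\]
Consequently $H(S^n)+\lambda H(Y^n|S^n)\le H(G^n)-nH_b(\lambda)$. Adding $\lambda$ times \eqref{eq:c2} to $1-\lambda$ times \eqref{eq:c3} gives
\begin{align}
nd\le{}&H(G^n)-H(Z^n)-nH_b(\lambda)+\lambda\big[H(Z^n|L)-H(Y^n|L)\big]\nonumber\\
&+(1-\lambda)n\big[R_C+H(Z|X,S)\big].\label{eq:mix}
\end{align}

\emph{Single-Letterization}: Define
\[
U_i=(G_{i+1}^n,Z^{i-1}),\qquad V_i=(L,Y_{i+1}^n,Z^{i-1},E_{i+1}^n),
\]
and set $U=(Q,U_Q)$ and $V=(Q,V_Q)$. Then $V$ determines $(U,S)$, and $(U,V)\to(X,S)\to(\bY,Z)$ is a Markov chain. The variable $E_i$ is independent of $(U_i,S_i,Y_i)$, and $E^n$ is independent of $(L,Y^n,Z^n)$. Two applications of Lemma~\ref{le:sum} therefore give
\begin{align*}
H(G^n)-H(Z^n)&=n\big[H(S|U)+H_b(\lambda)+\lambda H(Y|U,S)-H(Z|U)\big],\\
H(Z^n|L)-H(Y^n|L)&=n\big[H(Z|V)-H(Y|V)\big].
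\end{align*}
For these auxiliaries,
\begin{align*}
R_a&=H(S|U)-H(Z|U)+H(Y|U,S)+H(Z|V)-H(Y|V),\\
R_b&=H(S|U)-H(Z|U)+R_C+H(Z|X,S).
\end{align*}
So \eqref{eq:mix} reads
\begin{equation}
d\le\lambda R_a+(1-\lambda)R_b.\label{eq:lam}
\end{equation}
The auxiliaries depend on $\lambda$, but $p(x|s)$ does not.

\emph{Removing $\lambda$}: Let $\mathcal A$ be the set of pairs $(R_a,R_b)$ produced by all auxiliaries consistent with this $p(x|s)$. It is convex, by time sharing within $U$.

By the support lemma \cite[Appendix~C]{ek}, $|\mathcal X||\mathcal S|+1$ values of $U$ suffice to preserve $p(x,s)$, $R_a$ and $R_b$. For each $(u,s)$, $|\mathcal X|$ values of $V$ then suffice to preserve $p(x|u,s)$ and $H(Z|V,u,s)-H(Y|V,u,s)$. This proves the cardinality bounds and shows that $\mathcal A$ is compact.

Suppose that $\mathcal A$ missed the quadrant $[d,\infty)^2$. Strict separation would give a $\lambda\in[0,1]$ with $\lambda R_a+(1-\lambda)R_b<d$ on all of $\mathcal A$, contradicting \eqref{eq:lam}. Thus some choice has $\min\{R_a,R_b\}\ge d$. It also satisfies \eqref{eq:c1}, which depends only on $p(x|s)$. Since $d\ge R_0-2\epsilon-\eta$, the theorem follows.\hfill$\blacksquare$

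\subsection{Proof of Corollary~\ref{co:src}}\label{sec:src}
For achievability, take $V=(A,X)$ and $W=\emptyset$ in Theorem~\ref{th:low}. Then
\[
B=I(A;T)+I(X;Y|U),\qquad\Delta=[I(A;S|T)-I(X;Y|U)]^+ .
\]
Both terms involving $Z$ equal $I(X;Z|U)$, and \eqref{eq:l3} becomes $I(A;S|T)\le I(X;Y)$.

For the converse, keep $d$, $\eta$ and $Q$ from Section~\ref{sec:up}. Put
\[
J=(K,Y^n),\qquad U=(Q,Y_{Q+1}^n,Z^{Q-1}),\qquad A=(Q,J,T_{Q+1}^n,S^{Q-1}).
\]
Then $A\to S\to T$ and $U\to X\to(Y,Z)$ are Markov chains. By Lemma~\ref{le:sum} and $H(Y^n)\ge nH(Y|U)$, there is a $\tau\ge0$ with
\begin{equation}
I(X^n;Y^n)=n[I(X;Y|U)+\tau],\qquad I(X^n;Z^n)=n[I(X;Z|U)+\tau].\label{eq:tau}
\end{equation}
The same lemma and the more capable assumption give
\[
I(X^n;Y^n|K)-I(X^n;Z^n|K)=n[I(X;Y|K,U)-I(X;Z|K,U)]\ge0.
\]
Hence $I(K;Y^n)-I(K;Z^n)\le I(X^n;Y^n)-I(X^n;Z^n)$. Since $T^n$ is i.i.d., we also have $I(J;T^n)\le nI(A;T)$. By \eqref{eq:fano},
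\begin{align}
nd&\le I(J;T^n)+I(K;Y^n)-I(K;Z^n)\nonumber\\
&\le n[I(A;T)+I(X;Y|U)-I(X;Z|U)].\label{eq:s1}
\end{align}
Applying Lemma~\ref{le:sum} to $H(T^n|J)-H(S^n|J)$ gives
\begin{align*}
nI(A;S|T)&=I(J;S^n)-I(J;T^n)=I(J;S^n|T^n)\\
&\le I(Y^n;S^n|T^n)+n\eta\le I(X^n;Y^n)+n\eta.
\end{align*}
It follows that $I(A;S|T)\le I(X;Y)+\eta$ and $\tau\ge[I(A;S|T)-I(X;Y|U)]^+-\eta$. Now \eqref{eq:c3a} and \eqref{eq:tau} yield
\begin{equation}
d\le R_C+H(S)-I(X;Z|U)-[I(A;S|T)-I(X;Y|U)]^++\eta.\label{eq:s2}
\end{equation}
The constraint and the bounds \eqref{eq:s1} and \eqref{eq:s2} depend only on $p(a|s)$ and $p(u,x)$, so we may use the product law. By the support lemma, $|\mathcal S|+1$ values of $A$ and $|\mathcal X|+1$ values of $U$ suffice. Passing to a convergent subsequence as $\epsilon,\eta\to0$ completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:cost}}\label{sec:cost}
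Necessity follows from \eqref{eq:fano} and \eqref{eq:c3a}, since $\epsilon$ and $\eta$ can be made arbitrarily small.

For sufficiency, take a code with unrestricted $M$ that satisfies \eqref{eq:cost}. The bounds \eqref{eq:fano} and \eqref{eq:c1} still hold for it. Append $l=\lceil n\eta/c\rceil$ channel uses, driven by independent copies of the bit $V^*$ of \eqref{eq:vstar}. Regard the $n+l$ uses as one use of a larger SD-MAC with conferencing rate $(n+l)R_C$. Apply Theorem~\ref{th:low} to it with $U=W=\emptyset$ and $V=(K,V_1^*,\dots,V_l^*)$. We have
\[
B=I(K;\bY^n)+lc\ge H(K)\ge I(V;S^{n+l}),
\]
so \eqref{eq:l3} holds and $\Delta=0$. The right side of \eqref{eq:l1} is at least
\[
H(K|Z^n)-l\log|\mathcal Z|\ge n(R_0-2\epsilon)-l\log|\mathcal Z|.
\]
By \eqref{eq:cost}, the right side of \eqref{eq:l2} is at least $n(R_0-\epsilon)-l\log|\mathcal Z|$. Block lengths that are not multiples of $n+l$ are handled by padding with fixed inputs. Thus
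\[
C(R_C)\ge\frac{n(R_0-2\epsilon)-l\log|\mathcal Z|}{n+l}.
\]
As $n\to\infty$ and $\epsilon\to0$, we have $l/n\to0$, and the right side tends to $R_0$.

Finally, take codes that achieve $R_0=C(\infty)$. By \eqref{eq:fano} and \eqref{eq:c1},
\[
n(R_0-2\epsilon-\eta)+I(X^n,S^n;Z^n)\le I(X^n,S^n;\bY^n,Z^n)\le n\max_{p(x|s)}I(X,S;\bY,Z).
\]
Under \eqref{eq:sat}, these codes satisfy \eqref{eq:cost} with arbitrarily small slack. Hence $C(R_C)=C(\infty)$.\hfill$\blacksquare$

\section{Conclusion}
For transmitters whose inputs are determined by the state and the conference message, we bounded the common key capacity at every conferencing rate. The lower bound is the capacity when the receiver knows the state, when the channel is deterministic, and when the channel is state-independent with a more capable receiver. For every nontrivial channel, the rate \eqref{eq:sat} is as good as full cooperation. Matching converses for general channels, and for transmitters that also randomize privately, are not obtained here.

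\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, 1949.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, 1993.
\bibitem{maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{kdw1} A. Khisti, S. Diggavi, and G. Wornell, ``Secret-key generation using correlated sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.
\bibitem{kdw2} A. Khisti, S. Diggavi, and G. Wornell, ``Secret-key agreement with channel state information at the transmitter,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, no.~3, 2011.
\bibitem{bunin} A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai, P. Cuff, and P. Piantanida, ``Key and message semantic-security over state-dependent channels,'' arXiv:1708.04283.
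\bibitem{gcp} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' arXiv:1608.00743.
\bibitem{hs} T. S. Han and M. Sasaki, ``Wiretap channels with causal and non-causal state information: Revisited,'' arXiv:2001.03482.
\bibitem{willems} F. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{wb} M. Wiese and H. Boche, ``Strong secrecy for multiple access channels,'' arXiv:1209.4557.
\bibitem{wo} S. Watanabe and Y. Oohama, ``Broadcast channels with confidential messages by randomness constrained stochastic encoder,'' arXiv:1201.6468.
\bibitem{bk} M. Bloch and J. Kliewer, ``On secure communication with constrained randomization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.
\bibitem{bbma} M. Bahrami, A. Bereyhi, M. Mirmohseni, and M. R. Aref, ``Secret key agreement using conferencing in state-dependent multiple access channels with an eavesdropper,'' arXiv:1301.5136.
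\bibitem{marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, 1979.
\bibitem{gk} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, no.~2, 1973.
\bibitem{gn} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.
\bibitem{ek} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{yag} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014; arXiv:1203.0730.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\end{thebibliography}

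\end{document}
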